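\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\makeatletter
\let\c@lemma\c@theorem \let\thelemma\thetheorem
\let\c@definition\c@theorem \let\thedefinition\thetheorem
\let\c@proposition\c@theorem \let\theproposition\thetheorem
\let\c@remark\c@theorem \let\theremark\thetheorem
\let\c@example\c@theorem \let\theexample\thetheorem
\makeatother

\newcommand{\Dom}{\mathbb{D}}
\newcommand{\Lang}{\mathscr{L}}
\newcommand{\Cl}{\mathbb{C}}

\begin{document}

\title{Finite Blocks of Local Completeness:\\ A Short Proof of the Covering Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Blocks of Local Completeness}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Carpenter and Giacobazzi showed that the locally complete programs for an abstract domain and a precondition can be represented, up to equivalence, by a decidable set of programs. The theorem applies when the abstraction is continuous, its values on finite sets can be effectively enumerated, and its value on the precondition is decidable. We give a shorter proof, based on one observation: for a continuous abstraction, a partial computable function is locally complete exactly when it is a union of finite locally complete functions. These finite functions can be enumerated, and collecting those that agree with a given program yields the covering and its fix-point characterization at once. No loop has to be verified, and no postcondition of a transformed program has to be computed. We also give brief proofs of the accompanying productivity and $\Pi^0_2$ results under their original hypotheses. The assumption on finite sets is implicit in the original proof, and we show that it cannot be dropped.
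\keywords{Abstract interpretation \and local completeness \and program transformation \and computability theory}
\end{abstract}

\section{Introduction}

A property of infinite objects is often best understood through the finite objects that enjoy it. This is a recurring theme in computability theory, where any single output depends on a finite amount of information. We apply it here to the precision of program analyses.

\smallskip

An abstract interpreter executes a program on approximate descriptions of sets of states \cite{CC77}. The available descriptions form an \emph{abstract domain}. The approximation is always sound, and it is called \emph{complete} when approximating the input has no effect on the approximation of the output \cite{CC79,GRS00}. Few programs meet this requirement on all inputs. \emph{Local completeness} \cite{BGGR21} imposes it on one precondition only.

\subsection{The problem}

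Let $\Cl(A,i)$ be the set of programs that are locally complete for the abstract domain $A$ and the computably enumerable (c.e.) precondition $W_i$. Carpenter and Giacobazzi \cite{CG26} proved that, apart from degenerate cases, this set is productive and so cannot be enumerated. Their main theorem states that for decidable continuous domains it nevertheless has a c.e.\ \emph{covering}, that is, a c.e.\ subset computing the same functions \cite[Theorem~12]{CG26}. A decidable covering follows \cite[Corollary~14]{CG26}.

Their proof starts from an arbitrary program and cancels its bad outputs. Whether an output is bad depends on the abstraction of the whole postcondition of that program. The proof therefore builds an index for this postcondition, writes a loop over its approximations, and determines when the loop terminates. It then calculates the postconditions of the modified program and compares their abstractions. Finally, a case analysis shows that complete programs are left unchanged. We ask how much of this work is needed.

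\subsection{Main contribution}

We assemble complete programs from complete pieces. Call a finite locally complete function a \emph{block}. For a continuous abstraction we show that
\begin{center}
\emph{a partial computable function is locally complete\\ if and only if it is a union of blocks.}
\end{center}
This is Lemma~\ref{lem:blocks}, whose proof involves no algorithm. Now map each program to the union of the blocks contained in its graph. The result is complete because it is a union of blocks, and a complete program keeps its meaning for the same reason. The map is effective as soon as blocks can be enumerated, which is a question about finite objects. This is the whole proof of the covering theorem (Theorem~\ref{thm:cover}), and it gives a decidable covering directly.

The hypotheses are that $A$ is continuous, that the abstraction of $W_i$ is decidable, and that $A$ is \emph{effective}, meaning that abstractions of finite sets can be uniformly enumerated. Effectiveness is not written in the statement in \cite{CG26}, but its proof uses it, and the statement is false without it (Proposition~\ref{prop:needed}).

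We also prove the two results that accompany the covering theorem. If $A$ is not the top abstraction and does not represent $W_i$ exactly, then $\Cl(A,i)$ is productive, and so is its complement when $W_i\neq\varnothing$. This is read off a chain of three finite functions (Theorem~\ref{thm:prod}). If $A$ is continuous and effective, then $\Cl(A,i)$ is $\Pi^0_2$ (Theorem~\ref{thm:pi2}). The proof of the covering theorem uses neither result.

\subsection{Related works}

The closest work is \cite{CG26}, to which the three theorems and the fix-point characterization are due. We know of no other proof of the covering theorem. Our transformation turns out to have the same input/output behavior as theirs (Remark~\ref{rem:same}); what we contribute is the decomposition into blocks and the argument it allows. Our witnesses for productivity are finite versions of theirs, and the $\Pi^0_2$ bound follows their argument.

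Classes of globally complete programs were introduced in \cite{GLR15}. In \cite{GM16} completeness is enforced by minimal changes to a semantic function, without regard to programs computing it. That unions preserve local completeness is the idea behind the rule for nondeterministic choice in the logic of \cite{BGGR21}.

The recursion-theoretic ideas are classical. Describing a class through its finite members goes back to Rice \cite{Rice56} and to Myhill and Shepherdson \cite{MS55}, and our reduction is the usual one from the Rice--Shapiro theorem. Classes of c.e.\ sets presented by a map on indices that fixes their members were studied by Lachlan \cite{Lachlan64} as standard classes. No theorem from these papers is needed below.

\section{Preliminaries}

We fix notation and list the textbook facts that we use; see \cite{Rogers,Soare}.

\subsection{Sets and functions}

A partial function is identified with its graph. Thus $t\subseteq f$ means that $f$ extends $t$, and any union of subfunctions of $f$ is a subfunction of $f$. We write $f(X)=\{y\mid \exists x\in X.\ (x,y)\in f\}$. Finite sets and finite functions are always given to algorithms as explicit lists.

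\subsection{Basic recursion theory}

Let $\Lang$ be an acceptable programming system over a denumerable set of values $\Dom$. Both are identified with $\omega$ by a coding. The program $e$ computes the partial function $\varphi_e$, whose domain is $W_e$. C.e.\ relations are closed under finite conjunction, finite disjunction and existential quantification. We use the s-m-n theorem and the padding lemma in the following combined form.
\begin{quote}
(S) If the sets $f_e\subseteq\Dom\times\Dom$ are partial functions and the relation $(x,y)\in f_e$ is c.e.\ in $(e,x,y)$, then there is a total computable $g$ with $\varphi_{g(e)}=f_e$ for all $e$. It can be chosen larger than any given total computable function.
\end{quote}
Let $K=\{e\mid e\in W_e\}$. Its complement $\overline K$ is productive, hence not c.e., and any set to which $\overline K$ is many-one reducible is productive. A \emph{covering} of $S\subseteq\Lang$ is a set $B\subsetneq S$ with $\{\varphi_e\mid e\in B\}=\{\varphi_e\mid e\in S\}$.

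\subsection{Abstract interpretation}

As in \cite{CG26}, an abstract domain $A$ is given by an upper closure operator $\rho$ on the c.e.\ subsets of $\Dom$. That is, $\rho$ is monotone, idempotent and satisfies $X\subseteq\rho(X)$. We write $A=\top$ when $\rho$ is constantly $\Dom$. The domain is \emph{decidable} if every $\rho(X)$ is decidable, and \emph{continuous} if $\rho$ preserves unions of chains. A c.e.\ set $X$ is the union of a chain of finite sets, so continuity gives
\begin{equation}\label{eq:fin}
y\in\rho(X)\iff y\in\rho(F)\text{ for some finite }F\subseteq X.
\end{equation}

\begin{definition}
$A$ is \emph{effective} if the relation $y\in\rho(F)$, between values $y$ and finite sets $F$, is c.e.
\end{definition}

In \cite{CG26} the abstraction is regarded as an algorithm, and it is run on finite sets in the proofs of Proposition~3 and Theorem~12 (lines 5 and 8 of Fig.~2 there). Effectiveness is thus part of the meaning that ``decidable and continuous'' has in that paper.

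\section{Completeness classes and their blocks}

Fix $i\in\Lang$ and put $I=W_i$ and $J=\rho(I)$. A partial computable function $f$ is \emph{locally complete} (on $I$) if $\rho(f(I))=\rho(f(J))$. Since $I\subseteq J$ and $\rho$ is a closure operator, this is equivalent to
\begin{equation}\label{eq:lc}
f(J)\subseteq\rho(f(I)).
\end{equation}
The local and global completeness classes are
\[
\Cl(A,i)=\{e\mid\varphi_e\text{ is locally complete on }W_i\},\qquad
\Cl(A)=\bigcap_{i\in\Lang}\Cl(A,i).
\]

\begin{definition}
A \emph{block} is a finite function $t$ such that $t(J)\subseteq\rho(t(I))$.
\end{definition}

\begin{lemma}\label{lem:blocks}
Let $A$ be continuous. A partial computable function $f$ is locally complete if and only if it is a union of blocks.
\end{lemma}

\begin{proof}
Every block $t\subseteq f$ satisfies $t(J)\subseteq\rho(t(I))\subseteq\rho(f(I))$. If $f$ is a union of blocks, taking the union of these inclusions gives (\ref{eq:lc}).

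Conversely, assume (\ref{eq:lc}) and let $(x,y)\in f$. If $x\notin J$, then $\{(x,y)\}$ is a block. If $x\in J$, then by (\ref{eq:lc}) and (\ref{eq:fin}) we have $y\in\rho(f(E))$ for some finite $E\subseteq I$. The restriction $t$ of $f$ to $E\cup\{x\}$ contains $(x,y)$, and it is a block because
\[
t(J)\subseteq f(E)\cup\{y\}\subseteq\rho(f(E))\subseteq\rho(t(I)).\tag*{$\square$}
\]
\end{proof}

\subsection{Productivity}

Both halves of \cite[Theorem~8]{CG26} come from one non-block lying between two blocks. Neither continuity nor effectiveness is required.

\begin{theorem}\label{thm:prod}
If $A\neq\top$ and $W_i\neq\rho(W_i)$, then $\Cl(A,i)$ is productive. If also $W_i\neq\varnothing$, then $\overline{\Cl(A,i)}$ is productive.
\end{theorem}

\begin{proof}
For finite functions $t\subseteq t'$, (S) gives a total computable $s$ such that $\varphi_{s(n)}=t'$ if $n\in K$ and $\varphi_{s(n)}=t$ otherwise. So $\overline K$ reduces to any set that contains all programs for $t$ and none for $t'$.

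Choose $a\in J\smallsetminus I$ and, as $A\neq\top$, some $b\notin\rho(\varnothing)$. If $I\neq\varnothing$, choose also $c\in I$. In the chain
\[
\varnothing\ \subseteq\ \{(a,b)\}\ \subseteq\ \{(a,b),(c,b)\}
\]
the first and last functions are blocks and the middle one is not. The first inclusion reduces $\overline K$ to $\Cl(A,i)$, and the second reduces it to $\overline{\Cl(A,i)}$. \qed
\end{proof}

\subsection{Position in the arithmetical hierarchy}

The next statement contains \cite[Theorem~11]{CG26}.

\begin{theorem}\label{thm:pi2}
If $A$ is continuous and effective, then $\Cl(A,i)$ and $\Cl(A)$ are $\Pi^0_2$, and their complements are $\Sigma^0_2$.
\end{theorem}

\begin{proof}
By (\ref{eq:fin}) and effectiveness, $\rho(X)$ is c.e.\ uniformly in an index of $X$. Hence both sides of $\varphi_e(\rho(W_i))\subseteq\rho(\varphi_e(W_i))$ are c.e.\ uniformly in $(e,i)$. The inclusion has the form $\forall y.\,(\Sigma^0_1\Rightarrow\Sigma^0_1)$, so it is $\Pi^0_2$, and it remains so under $\forall i$. \qed
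\end{proof}

It is suggested in the conclusion of \cite{CG26} that $\Cl(A,i)$ is not $\Pi^0_2$-hard. For some domains it is.

\begin{example}\label{ex:hard}
Let $\rho(X)=\{y\in\omega\mid\exists x\in X.\ y\le x\}$, which is decidable, continuous and effective. Let $I$ be the set of even numbers, so that $J=\omega$. By (S), take $s$ with
\[
\varphi_{s(e)}=\{(2n+1,n)\mid n\in\omega\}\cup\{(2n,n)\mid n\in W_e\}.
\]
For this function (\ref{eq:lc}) reads $\omega\subseteq\rho(W_e)$, which says that $W_e$ is infinite. The latter property is $\Pi^0_2$-complete \cite[Chapter~IV]{Soare}.
\end{example}

\section{Computable coverings from blocks}

\subsection{The covering theorem}

The following statement contains Theorem~12 and Corollary~14 of \cite{CG26}, together with the fix-point characterization given there. Decidability is needed for the single set $\rho(W_i)$ only.

\begin{theorem}\label{thm:cover}
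Let $A$ be continuous and effective, and let $\rho(W_i)$ be decidable. There is a total computable $g:\Lang\to\Lang$ whose range is a decidable covering of $\Cl(A,i)$ and such that
\[
\Cl(A,i)=\{e\mid\varphi_{g(e)}=\varphi_e\}.
\]
\end{theorem}

\begin{proof}
The set of blocks is c.e. Indeed, a finite function $t$ is a block if and only if each of its pairs $(x,y)$ satisfies either $x\notin J$ or $y\in\rho(t(E))$ for some finite $E\subseteq I$. The relation $t\subseteq\varphi_e$ is c.e.\ as well. So (S) gives a total computable $g$ with
\[
\varphi_{g(e)}=\bigcup\,\{t\mid t\text{ is a block and }t\subseteq\varphi_e\}.
\]
By Lemma~\ref{lem:blocks}, $g(e)\in\Cl(A,i)$ for every $e$, and $\varphi_{g(e)}=\varphi_e$ exactly when $e\in\Cl(A,i)$. The range of $g$ therefore lies in $\Cl(A,i)$ and computes the same functions.

Finally, choose $g$ in (S) with $g(e)>e+e_0$, where $e_0$ is a program for the empty function. The range is then decidable, since $n$ belongs to it if and only if $n=g(e)$ for some $e<n$. It is a proper subset because it omits $e_0\in\Cl(A,i)$. \qed
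\end{proof}

\begin{example}
Consider intervals of integers and $I=\{0,10\}$, so that $J=[0,10]$. Let
\[
\varphi_e=\{(0,1),\,(10,5),\,(3,2),\,(7,100),\,(20,100)\}.
\]
The first three pairs form a block, since $2\in[1,5]$. The last pair is a block by itself, since $20\notin J$. No block inside $\varphi_e$ contains $(7,100)$, so $g(e)$ differs from $e$ only by diverging on $7$.
\end{example}

\begin{remark}\label{rem:same}
By Lemma~\ref{lem:blocks}, $\varphi_{g(e)}$ is the \emph{greatest} locally complete partial computable subfunction of $\varphi_e$. The proof of the lemma also shows that it keeps a pair $(x,y)\in\varphi_e$ exactly when $x\notin J$ or $y\in\rho(\varphi_e(I))$. This is the test used in \cite{CG26}. The repair defined there is therefore the same function, and it discards as little as possible.
\end{remark}

\subsection{Effectiveness cannot be dropped}

If ``decidable'' meant only that each set $\rho(X)$, taken separately, is decidable, the covering theorem would fail. Stating effectiveness therefore does not weaken the result of \cite{CG26}.

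\begin{proposition}\label{prop:needed}
There are a decidable continuous domain $A$, which is not effective, and a finite $W_i$ such that $\Cl(A,i)$ has no c.e.\ covering.
\end{proposition}

\begin{proof}
Take as closed sets $\varnothing$, $\omega$, the pairs $\{2n,2n+1\}$ for $n\in\omega$, and the singletons $\{2n\}$ for $n\in K$. This family is closed under intersection, so each $X$ has a least closed superset $\rho(X)$. Every closed set is decidable, and $\rho$ is continuous because the family has no infinite chain. We have $2n+1\in\rho(\{2n\})$ if and only if $n\notin K$, so $A$ is not effective.

Let $I=\{0,2\}$, so that $J=\omega$, and let $t_n=\{(0,2n),(2,2n),(1,2n+1)\}$. If $n\notin K$, then $t_n$ is a block. If $n\in K$, then every extension of $t_n$ violates (\ref{eq:lc}). Hence any covering $B$ satisfies
\[
n\notin K\iff\exists e\in B.\ t_n\subseteq\varphi_e,
\]
and $B$ cannot be c.e. \qed
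\end{proof}

With a non-arithmetical set in place of $K$, the same functions $t_n$ show that effectiveness cannot be dropped from Theorem~\ref{thm:pi2} either.

\section{Conclusion}

For a continuous abstraction, local completeness is generated by its finite instances. When these can be enumerated, the covering theorem amounts to taking the union of those contained in a given program. Continuity enters only in Lemma~\ref{lem:blocks}, and the only algorithm required works on finite functions.

The argument concerns one precondition, as does the covering theorem of \cite{CG26}, and it does not extend unchanged to several. In the domain of Example~\ref{ex:hard} the identity is locally complete both on the even and on the odd numbers. No non-empty finite part of it is complete on both, since its largest argument would have to be even and odd. We leave open when the intersection of two local completeness classes has a c.e.\ covering.

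\end{document}
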